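\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\newcommand{\Par}{\mathrm{par}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title[Low rank on every edge]{Approximate Low Rank on Every Edge Does Not Give a Tree Tensor Network in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A distribution is a tree tensor network state if and only if its unfolding along every edge of the tree has low rank. In the Euclidean norm, this criterion is stable up to a factor $\sqrt d$, where $d$ is the number of variables. In this paper, we show that it is not stable in total variation. For every constant $K$ and every large tree of bounded degree, we construct a distribution on $d$ bits whose unfolding along each edge is within $d^{-\Omega(\log d)}$ of rank $d^{1/K}$. Yet every tree tensor network with $d^K$ parameters, on any tree, has $\ell_1$ error at least $1-o(1)$, which is essentially the error of the zero tensor. The exponent $\log d$ is optimal. The result is new already for tensor trains, where it shows that the known quasi-polynomial loss cannot be removed by any polynomial increase of the bond dimension.
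\end{abstract}

\maketitle

\section{Introduction}

Tensor networks on trees are attractive generative models, because they can be stored, marginalized and sampled at a cost linear in the dimension. Before fitting such a model, one wants to know which distributions it can represent. The standard answer is local. A distribution $p$ is a tree tensor network state (TTNS) with bond dimension $r$ on a tree $T$ exactly when its unfolding matrix along each edge of $T$ has rank at most $r$. Tang, Hur, Khoo and Ying \cite[Condition 1 and Theorem 7]{THKY} build their density estimator TTNS-Sketch on this equivalence.

In applications the unfoldings are only approximately of low rank. The ranks are then selected one edge at a time, as proposed in \cite[Section 5.3]{THKY}, where the analysis of this case is left open. For a generative model the natural error is total variation, which is half of the $\ell_1$ distance. We therefore consider the local error
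\begin{equation}\label{eq:local}
\varepsilon_r(p):=\max_{e\in E(T)}\ \min\{\|p-p'\|_1:\ \text{the unfolding of $p'$ along $e$ has rank at most $r$}\}.
\end{equation}
The question is whether $p$ is always within $\mathrm{poly}(d,r)\,\varepsilon_r(p)$ of a tree tensor network of size $\mathrm{poly}(d,r)$. Even a bound with a fixed small power of $\varepsilon_r(p)$ would justify the local criterion.

We prove that no such bound holds. The local error can be $d^{-\Omega(\log d)}$ while no tree tensor network of a given polynomial size does noticeably better than the zero tensor. The obstruction is one of representation, so it applies to every estimator, with any sketch functions, any choice of tree and any number of samples.

\subsection{From the Euclidean norm to total variation}
In the Euclidean norm the answer is positive. Successive singular value decompositions give a network with bond dimension $r$ whose error is at most $\sqrt{d-1}$ times the largest local error \cite{VC,Ose,Gra}. This is how area laws are turned into matrix product states. Recent work on agnostic learning of tensor network states \cite{CMS,CC} also takes place in this Hilbert space setting. A small relative Euclidean error, however, does not control total variation in high dimension.

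Guth Jarkovsk\'y, Moln\'ar, Schuch and Cirac \cite{GMSC} treat the trace norm, and hence the $\ell_1$ norm, on a path. Theirs is the closest earlier work. They glue the local approximations in $\log d$ rounds and lose a power of $r$ in each round. The total loss is $r^{O(\log d)}$, which is why their area law needs a R\'enyi index of order $1/\log d$. Factors of the same form appear in upper bounds for cross approximation in the maximum norm \cite{Sav,Osi}. To our knowledge, it was not known whether the loss in $\ell_1$ belongs to the gluing method or to the problem.

\subsection{Comparison with other lower bounds}
Lower bounds for tree tensor networks usually exhibit an unfolding that is far from low rank; see \cite{FR} for a recent example in total variation. The examples of \cite{SWVC}, which have small entropy but no efficient matrix product state, also rest on unfoldings that cannot be truncated to high accuracy. The counterexamples to area laws in \cite{GE} concern lattices of dimension at least two. In our example every edge of $T$ can be truncated with super-polynomially small error. The difficulty lies entirely in truncating all of the edges at once.

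\subsection{Main contribution}
\begin{enumerate}
\item We show that approximate low rank on every edge does not imply approximability by a tree tensor network in total variation (Theorem \ref{thm:main}). This holds on every large tree of bounded degree, with binary variables, and against networks of any fixed polynomial size on any other tree.
\item We determine the order of the worst-case loss. When $r$ is a fixed small power of $d$, it is $r^{\Theta(\log d)}$. The upper bound (Theorem \ref{thm:upper}) is a routine adaptation of \cite{GMSC} to trees, and the lower bound is new.
\item As a tool, we show that the parity of $m$ bits can be a product of two Boolean functions that both have sandwiching polynomials of degree $\delta m$, for any $\delta>0$ (Lemma \ref{lem:two}). For approximation in $L_2$ or $L_\infty$ this is impossible when $\delta<1/2$.
\end{enumerate}

\subsection{Outline}
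Section \ref{sec:results} fixes notation and states the results. Section \ref{sec:chain} builds a distribution that nearly satisfies each constraint in a list of linear constraints, but is far from satisfying all of them. Section \ref{sec:parity} factors the parity function. Section \ref{sec:encode} uses this factorization to turn linear constraints into rank constraints. Section \ref{sec:proof} proves the main theorem, and Section \ref{sec:conclusion} concludes. The appendices contain the upper bound and two combinatorial lemmas.

\section{Notation and main results}\label{sec:results}

\subsection{Notation for tensors}
Tensors are real, logarithms are in base two, and $[n]:=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the entrywise $\ell_1$ norm, and $e_x$ is the point mass at $x$. A linear map between $\ell_1$ spaces has norm $\|A\|=\max_x\|Ae_x\|$, so $\|A\otimes B\|=\|A\|\|B\|$. For $y\in\ell_1(\F^n)$, set $\chi_\xi(x):=(-1)^{\xi\cdot x}$ and $\hat y(\xi):=\sum_x\chi_\xi(x)y(x)$.

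We use Auerbach's lemma, combined with the Hahn--Banach theorem, in the following form. Every subspace of a finite-dimensional $\ell_1$ space has a basis $(a_i)$ with $\|a_i\|=1$, together with functions $\lambda_i$ such that $\|\lambda_i\|_\infty\le1$ and $\langle\lambda_i,a_j\rangle=\one[i=j]$.

\subsection{Notation for tree tensor networks}
The \emph{rank across} a set $S$ of variables is the rank of the unfolding matrix $p(x_S;x_{S^c})$. If the variables are the nodes of a tree $T$ and $e$ is an edge, then $\rank_e(p)$ is the rank across one component of $T-e$.

\begin{defn}(Tree tensor network)
A \emph{tree tensor network} consists of a tree, an assignment of each variable to one of its nodes, and a core at each node. The core is indexed by the variables at that node and by one bond index for each incident edge. The network represents the tensor obtained by multiplying the cores and summing over all bond indices. Its \emph{size} is the total number of entries of the cores.
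\end{defn}

Nodes may have any degree and may carry no variable. A TTNS on $T$ is the special case with one variable at each node of $T$. If $T$ has $d$ nodes and maximal degree $\Delta$, then a TTNS with binary variables and bond dimension $R$ has size at most $2dR^\Delta$.

\subsection{Main results}

\begin{theorem}\label{thm:main}(Failure of the local criterion)
For all integers $K\ge1$ and $\Delta\ge2$, there are $c>0$ and $d_0$ with the following property. For every tree $T$ with $d\ge d_0$ nodes and maximal degree at most $\Delta$, there is a probability distribution $p$ on $\{0,1\}^d$ such that:
\begin{enumerate}[(i)]
\item For every edge $e$ of $T$, there is a probability distribution $p^e$ with
\[
\rank_e(p^e)\le d^{1/K},\qquad \|p-p^e\|\le d^{-c\log d}.
\]
Moreover, $\rank_e(p)\le d^{100K}$.
\item Every tree tensor network $q$ of size at most $d^K$, on any tree, satisfies
\[
\|p-q\|\ge1-d^{-c}.
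\]
\end{enumerate}
\end{theorem}

The accuracy in (i) is optimal up to the value of $c$. To state this, put $h(T):=0$ for a single node. Otherwise put $h(T):=1+\min_e\max(h(T_1),h(T_2))$, where $T_1,T_2$ are the components of $T-e$. Some edge at a centroid leaves at least $(d-1)/\Delta$ nodes on each side, and so $h(T)=O(\Delta\log d)$.

\begin{theorem}\label{thm:upper}(Upper bound, cf.\ \cite{GMSC} for paths)
For every tensor $p$ on a tree $T$, with arbitrary finite alphabets, there is a TTNS $q$ on $T$ with bond dimension at most $r$ such that $\|p-q\|\le(3r)^{2h(T)}\varepsilon_r(p)$.
\end{theorem}

Theorem \ref{thm:main} also excludes a positive result under an area law that holds at all accuracies.

\begin{cor}\label{cor:area}
Let $T_d$ be trees with $d$ nodes and uniformly bounded degree. There are distributions $p_d$ on $\{0,1\}^d$ and numbers $\alpha_d\to0$ with the following properties. For every edge $e$ and every $\varepsilon\in(0,1)$, the distribution $p_d$ is within $\varepsilon$ of a distribution with $\rank_e\le(d/\varepsilon)^{\alpha_d}$. Every tree tensor network within $\ell_1$ distance $0.99$ of $p_d$ has size $d^{\omega(1)}$.
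\end{cor}

\begin{proof}
Fix $K$ and take $\alpha_d=1/K$. If $\varepsilon\ge d^{-c\log d}$, use $p^e$. Otherwise use $p$ itself, since $\varepsilon^{-1/K}\ge d^{100K}$ for large $d$. Now let $K$ tend to infinity slowly enough with $d$.
\end{proof}

Hidden Markov trees, Born machines on trees and tensor rings are all tree tensor networks of polynomially larger size, so the corollary covers them. It also covers matrix product operators in the trace norm. Indeed, one can apply it to the diagonal state $\mathrm{diag}(p_d)$, because taking the diagonal of an operator increases neither its trace norm nor its bond dimension.

\subsection{Main idea of the proof}
We first replace the requirement of low rank by a linear requirement on a single variable.

\begin{defn}(Clean tensors)
Let $G_1,\dots,G_N$ be spaces of the form $\F^n$, each with a distinguished vector $\theta_k\ne0$. A tensor $F$ on $\prod_kG_k$ is \emph{clean at $k$} if $\sum_{g_k}\chi_{\theta_k}(g_k)F(g_1,\dots,g_N)=0$ for all values of the other variables. Equivalently, $\hat F$ vanishes at every frequency whose $k$-th component is $\theta_k$.
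\end{defn}

We construct a low-rank distribution $F$ that can be made clean at any one $k$ at a cost of $N^{-\Omega(\log N)}$, but is far from every tensor that is clean at all $k$. We then encode each $g_k$ by a random string of bits, in such a way that the character $\chi_{\theta_k}$ has very large rank and all the other characters have small rank.

The encoding has to overcome one obstacle. The character $\chi_{\theta_k}$ is a product of two other characters, and rank is submultiplicative under entrywise products. An encoding with exact decoding can therefore give at most a quadratic gap. Section \ref{sec:parity} shows that this limit disappears once a small $\ell_1$ error is allowed.

\section{Nearly satisfiable linear constraints}\label{sec:chain}

Throughout this section, $L\ge4$ is an integer and $\ell:=2^L$. The goal is the following statement.

\begin{prop}\label{prop:chain}
There are $N\le\ell^{14}$, spaces $G_k$ with $|G_k|\le\ell^{14}$, nonzero vectors $\theta_k\in G_k$, and probability distributions $F,F^1,\dots,F^N$ on $\prod_{k\in[N]}G_k$ such that:
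\begin{enumerate}[(a)]
\item $F^k$ is clean at $k$, and $\|F-F^k\|\le\ell^{-L}$.
\item Each of $F,F^1,\dots,F^N$ has rank at most $\ell^{52}$ across every interval of $[N]$.
\item Every tensor $F'$ that is clean at all $k$ satisfies $\|F-F'\|\ge1-1/\ell$.
\end{enumerate}
\end{prop}

\subsection{A chain of implications}
Let $Z:=\F^{3L}\times\F^{3L}$, so that $|Z|=\ell^6$, and let $b(y',y''):=(-1)^{y'\cdot y''}$. Define vectors in $\ell_1(Z)$ by
\[
\beta:=\ell^{-6}b,\qquad\sigma:=\ell^{-3}e_0,\qquad\mu_\pm:=\beta\pm\sigma .
\]
One has $\|\beta\|=1$, $\hat\beta=\ell^{-3}b$ and $\hat\sigma\equiv\ell^{-3}$. Hence $\hat\mu_+$ is supported on $\{b=1\}$ and $\hat\mu_-$ is supported on $\{b=-1\}$, although $\mu_+$ and $\mu_-$ are close in $\ell_1$.

For a tensor $f$ on $Z^n$, consider the following constraints:
\begin{itemize}
\item[$C_0$:] $\hat f(\xi_1,\dots,\xi_n)=0$ whenever $b(\xi_1)=-1$.
\item[$C_j$:] $\hat f(\xi_1,\dots,\xi_n)=0$ whenever $b(\xi_j)=1$ and $b(\xi_{j+1})=-1$, for $1\le j<n$.
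\item[$C_n$:] $\hat f(\xi_1,\dots,\xi_n)=0$ whenever $b(\xi_n)=1$.
\end{itemize}
Every frequency is excluded by some $C_j$, so only $f=0$ satisfies all of the constraints.

\begin{lemma}\label{lem:design}
Let $\nu:=(|\beta|+3\sigma)^{\otimes\ell}$. There are tensors $f,f^{(0)},\dots,f^{(\ell)}$ on $Z^\ell$, each bounded by $\nu$ in absolute value and each of rank at most $2L-1$ across every prefix of $[\ell]$, such that $f^{(j)}$ satisfies $C_j$ and
\[
\|f-f^{(j)}\|\le\ell^{-L},\qquad\|f\|\ge(1-1/\ell)\|\nu\|.
\]
\end{lemma}

The constraints $C_j$ express the induction principle. The exponent $L=\log\ell$ is an analytic counterpart of the logarithmic Nullstellensatz degree of that principle, due to Buss and Pitassi \cite{BP}, and of the logarithmic energy barrier in the East model \cite{CDG}. These results suggested the lemma.

\subsection{Proof of results}

\begin{proof}(of Lemma \ref{lem:design})
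For $1\le t\le L$, put $A_t:=\mu_+^{\otimes2^t}$ and $B_t:=\mu_-^{\otimes2^t}$. For tensors $u,v$ on $Z^{2^t}$, define
\begin{equation}\label{eq:star}
u*v:=A_t\otimes B_t-(A_t-u)\otimes(B_t-v)=A_t\otimes v+u\otimes B_t-u\otimes v.
\end{equation}
Set $f_1:=\mu_+\otimes\mu_-$, $f_{t+1}:=f_t*f_t$ and $f:=f_L$.

We first control norms. For $J\subset[2^t]$, let $\sigma_J$ be the tensor product with $\sigma$ at the positions in $J$ and $\beta$ elsewhere. Let $\mathcal K_t$ be the set of tensors $\sum_J\varphi_J\sigma_J$ with $\varphi_\emptyset=1$ and $|\varphi_J|\le3^{|J|}-2$ for $J\neq\emptyset$. Then $A_t,B_t\in\mathcal K_t$ and $f_1\in\mathcal K_1$.

If $u,v\in\mathcal K_t$, then $u*v\in\mathcal K_{t+1}$. To see this, consider the coefficient of $\sigma_J\otimes\sigma_{J'}$ in \eqref{eq:star}. If $J$ or $J'$ is empty, it equals the corresponding coefficient of $A_t\otimes B_t$. Otherwise its absolute value is at most $1+(3^{|J|}-1)(3^{|J'|}-1)\le3^{|J|+|J'|}-2$.

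Every $u\in\mathcal K_t$ satisfies
\[
|u|\le(|\beta|+3\sigma)^{\otimes2^t},\qquad\|u-\beta^{\otimes2^t}\|\le(1+3\ell^{-3})^\ell-1\le6\ell^{-2}.
\]
Thus $\mathcal K_t$ has diameter at most $12\ell^{-2}\le1/\ell$. Also $\|f\|/\|\nu\|\ge(1-6\ell^{-2})/(1+6\ell^{-2})\ge1-1/\ell$.

We now show by induction that $f_t$ satisfies $C_0$ and $C_{2^t}$, and that for each $j$ some $f_t^{(j)}\in\mathcal K_t$ satisfies $C_j$ with $\|f_t-f_t^{(j)}\|\le\ell^{-t}$. Whenever $f_t$ itself satisfies $C_j$, we take $f_t^{(j)}=f_t$. For $t=1$, it remains only to take $f_1^{(1)}=A_1$.

Each of $A_t\otimes f_t$, $f_t\otimes B_t$ and $f_t\otimes f_t$ satisfies $C_0$, $C_{2^t}$ and $C_{2^{t+1}}$, and hence so does $f_{t+1}$. For $1\le j<2^t$, put
\[
f_{t+1}^{(j)}:=f_t^{(j)}*f_t,\qquad f_{t+1}^{(2^t+j)}:=f_t*f_t^{(j)}.
\]
These satisfy the required constraints, because $A_t$ and $B_t$ both satisfy $C_j$. Moreover,
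\[
f_{t+1}-f_{t+1}^{(j)}=(f_t-f_t^{(j)})\otimes(B_t-f_t),\qquad f_{t+1}-f_{t+1}^{(2^t+j)}=(A_t-f_t)\otimes(f_t-f_t^{(j)}),
\]
and both differences have norm at most $\ell^{-t}\cdot\ell^{-1}$. This completes the induction, and we put $f^{(j)}:=f^{(j)}_L$.

Finally, the tensors at $t=1$ have rank one. By the first expression in \eqref{eq:star}, each step increases the largest prefix rank by at most two.
\end{proof}

\begin{proof}(of Proposition \ref{prop:chain})
Add a coordinate $y_0\in\F$, and define a probability distribution on $\F\times Z^\ell$ by
\[
\bar F(y_0,y):=\frac{\nu(y)+(-1)^{y_0}f(y)}{2\|\nu\|}.
\]
Its Fourier transform at $(1,\xi)$ is $\hat f(\xi)/\|\nu\|$.

The constraint $C_j$ forbids certain values $\zeta$ of the frequencies at the positions $\{j,j+1\}\cap[\ell]$. Introduce one index $k$ for each pair $(j,\zeta)$, and order the indices by $j$. Their number is $N\le(\ell+1)\ell^{12}\le\ell^{14}$. For $k=(j,\zeta)$, let $I_k:=\{0\}\cup(\{j,j+1\}\cap[\ell])$. Let $G_k$ be the subspace of $\F\times Z^\ell$ supported on the coordinates in $I_k$, and let $\theta_k:=(1,\zeta)$. Then $|G_k|\le2\ell^{12}$.

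The map $\Sigma(g_1,\dots,g_N):=\sum_kg_k$ is onto $\F\times Z^\ell$. Define
\[
F(g):=\bar F(\Sigma g)/|\ker\Sigma|,
\]
and define $F^k$ for $k=(j,\zeta)$ in the same way, with $f^{(j)}$ in place of $f$.

(a) The Fourier transform of $F^k$ is supported on the tuples $(\xi_{I_1},\dots,\xi_{I_N})$ with $\xi\in\F\times Z^\ell$. If $\xi_{I_k}=\theta_k$, its value there is $\widehat{f^{(j)}}(\xi_1,\dots,\xi_\ell)/\|\nu\|$, which vanishes by $C_j$. Also $\|F-F^k\|=\|f-f^{(j)}\|/\|\nu\|\le\ell^{-L}$.

(b) Cut $[N]$ after the index $k=(j,\zeta)$. Only the coordinates in $I_k$ receive contributions from both sides. Fixing the total contribution of each side to these coordinates splits the unfolding into at most $(2\ell^{12})^2$ blocks. Since $\nu$ has rank one, each block has rank at most $2L$ by Lemma \ref{lem:design}. So every prefix rank is at most $8L\ell^{24}\le\ell^{26}$. The tensor is therefore a tensor train with this bond dimension, and an interval is separated from its complement by at most two bonds.

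(c) Let $\bar F'$ be the push-forward of $F'$ under $\Sigma$. Its Fourier transform at $\xi$ equals $\widehat{F'}(\xi_{I_1},\dots,\xi_{I_N})$. If $\xi_0=1$, then $\xi_{I_k}=\theta_k$ for some $k$, because every frequency is excluded by some $C_j$. So this transform vanishes whenever $\xi_0=1$, which means that $\bar F'(0,y)=\bar F'(1,y)$ for all $y$. Consequently,
\[
\|F-F'\|\ge\|\bar F-\bar F'\|\ge\sum_y|\bar F(0,y)-\bar F(1,y)|=\|f\|/\|\nu\|\ge1-1/\ell.\qedhere
\]
\end{proof}

\section{Factoring parity into sandwiched functions}\label{sec:parity}

In this section, expectations are over the uniform measure on a cube $\{\pm1\}^m$. We write $z_J:=\prod_{i\in J}z_i$, and $\Par$ denotes the product of all coordinates.

\begin{defn}(Sandwiched functions)
A function $\phi$ on $\{\pm1\}^m$ is \emph{$(D,\eta)$-sandwiched} if there are polynomials $P,M$ of degree at most $D$ such that $|\phi-P|\le M$ pointwise and $\E M\le\eta$.
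\end{defn}

This is the usual notion from the study of bounded independence \cite{Baz}. The pointwise bound will keep our distributions nonnegative. We use two simple facts.
\begin{itemize}
\item[(S1)] Suppose that $\phi_i$ are $[-1,1]$-valued functions of disjoint sets of variables, and that $\phi_i$ is $(D_i,\eta_i)$-sandwiched by $P_i,M_i$. Then $\prod_i\phi_i$ is $(\sum_iD_i,\prod_i(1+\eta_i)-1)$-sandwiched by $\prod_iP_i$ and $\prod_i(1+M_i)-1$.
\item[(S2)] If $\phi$ is $(D,\eta)$-sandwiched with $D<m$, then $|\E[\Par\cdot\phi]|\le\eta$.
\end{itemize}

\subsection{Statement of the factorization}
The result needed later is the following.

\begin{prop}\label{prop:pi}
For every $\delta\in(0,1)$ there are integers $m_0,C\ge1$ with the following property. Let $G$ be a space of the form $\F^n$, let $\theta\in G\setminus\{0\}$, let $w\ge C\log|G|$ be an integer, and put $m:=m_0w$. Then there is a map $\pi\colon\{\pm1\}^m\to G$ such that $\chi_\theta\circ\pi=\Par$, and such that $\chi_\xi\circ\pi$ is $(\delta m,2^{-w})$-sandwiched for every $\xi\ne\theta$.
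\end{prop}

We reach it in three steps. The first step factors parity into two functions whose relative degrees add up to slightly less than one.

\begin{lemma}\label{lem:seed}
There are pairs $0<a<b<1$ with $a/b$ arbitrarily small for which the following holds. For every $\eta>0$, there are $t$ and $\Phi\colon\{\pm1\}^t\to\{\pm1\}$ such that $\Phi$ is $(at,\eta)$-sandwiched and $\Par\cdot\Phi$ is $((1-b)t,\eta)$-sandwiched.
\end{lemma}

The proof uses the symmetrization method for approximate degree \cite{NS}. It exploits the fact that a function of low degree can be close in $L_1$ to a function with only high-degree terms. A similar phenomenon underlies the lower bound for the uniform approximation property of $L_1$ in \cite{FJS}. The next two steps amplify the gain by composition.

\begin{lemma}\label{lem:two}
For all $\delta,\eta>0$, there are $m\ge1$ and $A,B\colon\{\pm1\}^m\to\{\pm1\}$ such that $AB=\Par$ and both $A$ and $B$ are $(\delta m,\eta)$-sandwiched.
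\end{lemma}

\begin{lemma}\label{lem:many}
For all $\kappa\ge1$ and $\delta,\eta>0$, there are $m\ge1$ and $A_1,\dots,A_\kappa\colon\{\pm1\}^m\to\{\pm1\}$ such that $\prod_iA_i=\Par$ and $\prod_{i\in J}A_i$ is $(\delta m,\eta)$-sandwiched for every proper subset $J$ of $[\kappa]$.
\end{lemma}

\subsection{Proof of results}

\begin{proof}(of Lemma \ref{lem:seed})
Let $k\ge4$ be even, let $\alpha:=2^{-k}$, and let $W$ be a large multiple of $2^k$. Take $W$ blocks of $k$ variables, and $D:=\sqrt\alpha\,W/2$ further variables, so that $t=kW+D$. Let $X$ be the number of blocks in which all variables equal $1$, and set $\Phi:=(-1)^X$. Put
\[
a:=12k\alpha W/t,\qquad b:=D/t .
\]
These numbers do not depend on $W$, and $a/b=24k2^{-k/2}$ is as small as we wish for large $k$. We show that both errors tend to zero as $W\to\infty$.

For $\Phi$, let $s:=12\alpha W$. Taylor's theorem for $(1+x)^X$ at $x=-2$ gives
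\[
\Big|\Phi-\sum_{j<s}(-2)^j\binom Xj\Big|\le2^s\binom Xs .
\]
Both polynomials have degree at most $ks=at$. The right side has mean $(2\alpha)^s\binom Ws\le(e/6)^s$.

For $\Par\cdot\Phi$, let $P$ be a polynomial of degree less than $D$ in the $kW$ block variables, with $|P|\le1$ on the cube. Let $\psi(x)$ be the mean of $P$ when each block is independently all ones with probability $x$, and is otherwise uniform on the remaining strings. Then $\psi$ is a polynomial of degree less than $D$, and $|\psi|\le1$ on $[0,1]$.

Put $y:=\alpha/(1-2\alpha)\le2\alpha$. Since $(1-\alpha,-\alpha)=(1-2\alpha)(1+y,-y)$, one has $\E[P\Phi]=(1-2\alpha)^W\psi(-y)$. The extremal growth property of the Chebyshev polynomial $T_D$ gives $|\psi(-y)|\le T_D(1+2y)\le e^{2D\sqrt y}$. Hence
\[
|\E[P\Phi]|\le\gamma:=\exp\big(-(2-\sqrt2)\alpha W\big).
\]
By the Hahn--Banach theorem, there is a function $\Psi$ of the block variables with $\E|\Psi|\le\gamma$ such that $\Phi-\Psi$ is orthogonal to all polynomials of degree less than $D$. Then $\Par\cdot(\Phi-\Psi)$ has degree at most $t-D$. Its pointwise distance from $\Par\cdot\Phi$ is $|\Psi|$. This function depends on only $t-D$ variables, so it also has degree at most $t-D=(1-b)t$.
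\end{proof}

\begin{proof}(of Lemma \ref{lem:two})
Call $\delta\in(0,1)$ \emph{attainable} if the statement holds for this $\delta$ and every $\eta>0$. The choice $A=z_1$, $B=z_2$ shows that $1/2$ is attainable. We first prove a substitution rule.

\smallskip
\emph{Claim.} Let $\delta$ be attainable. Let $\phi,P,M$ be functions of $(x,y)\in\{\pm1\}^t\times\{\pm1\}^t$ with $|\phi-P|\le M$ and $\E M<\eta$. Suppose that every monomial $x_Jy_{J'}$ of $P$ and $M$ satisfies
\begin{equation}\label{eq:cost}
\delta|J\triangle J'|+|J\cap J'|\le D .
\end{equation}
Choose $m,A,B$ for $\delta$ with a small enough error $\eta_0$, and substitute $x_i=A(z^i)$ and $y_i=B(z^i)$, where $z^1,\dots,z^t$ are disjoint blocks of $m$ variables. Then $\phi$ becomes $(Dm,\eta)$-sandwiched.

\smallskip
To prove the claim, mark the substituted functions by $\circ$. A substituted monomial is a product over the blocks of factors $1$, $A$, $B$ or $\Par$. By (S1) and \eqref{eq:cost}, it is $(Dm,(1+\eta_0)^t-1)$-sandwiched. So there are polynomials $P_1,P_2,M_1,M_2$ of degree at most $Dm$ with $|P^\circ-P_1|\le M_1$ and $|M^\circ-P_2|\le M_2$, where $\E M_1,\E M_2\to0$ as $\eta_0\to0$. It follows that
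\[
|\phi^\circ-P_1|\le P_2+M_1+M_2,
\]
and the right side has mean at most $\E M^\circ+\E M_1+2\E M_2$. By (S2), $|\E A|,|\E B|\le\eta_0$, while $\E[AB]=0$. So the law of $(A,B)$ tends to the uniform law, and $\E M^\circ\to\E M$. This proves the claim.

Now let $\delta\le1/2$ be attainable, and take $a,b,\Phi$ from Lemma \ref{lem:seed} with $a/b<1/2$. Define
\[
A'(x,y):=\Par(x)\Phi(x)\cdot\Phi(y),\qquad B'(x,y):=\Phi(x)\cdot\Par(y)\Phi(y).
\]
After the substitution, $A'B'=\Par(x)\Par(y)$ becomes the parity of all $tm$ variables. By (S1), $A'$ has sandwiching polynomials with arbitrarily small error whose monomials $x_Jy_{J'}$ satisfy $|J|\le(1-b)t$ and $|J'|\le at$. For these monomials, the left side of \eqref{eq:cost} is at most $\delta|J|+|J'|\le((1-b)\delta+a)t$. The same bound holds for $B'$ by symmetry.

By the claim, $(1-b)\delta+a$ is attainable. The iterates of this map converge to $a/b$, which can be made arbitrarily small.
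\end{proof}

\begin{proof}(of Lemma \ref{lem:many})
We may assume $\delta<1$. The case $\kappa=1$ is trivial. For the step from $\kappa$ to $\kappa+1$, take $A_1(x),\dots,A_\kappa(x)$ on $t$ variables for the parameters $(\delta/2,\eta/2)$, and put $A_{\kappa+1}:=\Par(y)$. A proper subproduct has one of two forms. If it omits $A_{\kappa+1}$, it is a function of $x$, so it is an exact combination of monomials $x_J$. Otherwise it is $\Par(y)$ times a proper subproduct of $A_1,\dots,A_\kappa$. In that case it is sandwiched with error $\eta/2$ by combinations of monomials $x_Jy_{[t]}$ with $|J|\le\delta t/2$.

In both cases \eqref{eq:cost} holds with $\delta/2$ in place of $\delta$ and with $D=\delta t$. Apply the claim with one $\eta_0$ that is small enough for all of the subproducts. The full product $\Par(x)\Par(y)$ again becomes the parity of all variables.
\end{proof}

\begin{proof}(of Proposition \ref{prop:pi})
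Choose $\kappa$ with $2^{1-\kappa}\le\delta/3$. Take $m_0$ and $A_1,\dots,A_\kappa$ from Lemma \ref{lem:many} for the parameters $\delta/3$ and $\eta_0:=8^{-3/\delta}$. Put $C:=3\cdot2^\kappa$.

Let $\Lambda_1,\dots,\Lambda_w\colon G\to\F^\kappa$ be independent uniformly random linear maps subject to $\Lambda_i\theta=(1,\dots,1)$. For $\xi\notin\{0,\theta\}$, the vector $\Lambda_i\xi$ is uniform. By the Chernoff bound, it equals $(1,\dots,1)$ for more than $2^{1-\kappa}w$ indices $i$ with probability at most $e^{-w/C}<1/|G|$. Fix maps for which this happens for no $\xi\ne\theta$.

For $z=(z^1,\dots,z^w)$ with $z^i\in\{\pm1\}^{m_0}$, define $\pi(z)$ by
\[
\chi_\xi(\pi(z))=\prod_{i\in[w]}\phi_{i,\xi}(z^i),\qquad\phi_{i,\xi}:=\prod_{j:\,(\Lambda_i\xi)_j=1}A_j .
\]
The right side is a character in $\xi$, so $\pi(z)$ is well defined. Clearly $\chi_\theta\circ\pi=\Par$.

Fix $\xi\ne\theta$. The factors with $\Lambda_i\xi=(1,\dots,1)$ multiply to a monomial of degree at most $\delta m/3$. Each remaining factor $\phi_i=\phi_{i,\xi}$ is $(\delta m_0/3,\eta_0)$-sandwiched by some $P_i,M_i$. With $i$ ranging over the remaining factors, expand
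\[
\prod_i\phi_i=\sum_J\prod_{i\in J}(\phi_i-P_i)\prod_{i\notin J}P_i .
\]
The terms with $|J|\le\delta w/3$ have degree at most $2\delta m/3$. The sum of the other terms is bounded in absolute value by
\[
\sum_{|J|>\delta w/3}\ \prod_{i\in J}M_i\prod_{i\notin J}(1+M_i).
\]
This polynomial has degree at most $\delta m/3$ and mean at most $4^w\eta_0^{\delta w/3}=2^{-w}$.
\end{proof}

\section{From linear constraints to rank constraints}\label{sec:encode}

In this section, $\delta\le1/10$, and $G,\theta,w,m,\pi$ are as in Proposition \ref{prop:pi}. We convert degree into rank by composing with an inner product, as in the pattern matrix and block composition methods \cite{She,SZ}.

\subsection{Encoding}
For $\xi\notin\{0,\theta\}$, let $P_\xi,M_\xi$ be the sandwiching polynomials of $\chi_\xi\circ\pi$. Since $\chi_\xi\circ\pi=\Par\cdot(\chi_{\xi+\theta}\circ\pi)$, fact (S2) gives $|\E P_\xi|\le2\cdot2^{-w}$. After subtracting $\E P_\xi$ from $P_\xi$ and adding its absolute value to $M_\xi$, we may assume that $\E P_\xi=0$ and $\E M_\xi\le3\cdot2^{-w}$.

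Put $P_0:=1$, $P_\theta:=\Par$ and $M_0:=M_\theta:=0$. Let $M:=\sum_\xi M_\xi$ and $\gamma:=\E M\le3|G|2^{-w}$. For $g\in G$, define
\[
Q_g:=\frac1{1+\gamma}\Big(M+\sum_{\xi\in G}\chi_\xi(g)P_\xi\Big).
\]
Then $\E Q_g=1$. Since $|G|\one[\pi=g]=\sum_\xi\chi_\xi(g)\,\chi_\xi\circ\pi$, one also has
\begin{equation}\label{eq:Q}
|G|\one[\pi=g]\le(1+\gamma)Q_g\le|G|\one[\pi=g]+2M .
\end{equation}
In particular, $Q_g$ is a probability density.

Define $z\colon\F^{3m}\to\{\pm1\}^m$ by $z(u,v,s)_i:=(-1)^{u_iv_i+s_i}$. This map sends the uniform measure to the uniform measure. For an affine map $\omega\colon\F^S\to\F^{3m}$, define the \emph{encoder}
\[
\iota_\omega\colon\ell_1(G)\to\ell_1(\F^S),\qquad(\iota_\omega e_g)(x):=2^{-|S|}Q_g\big(z(\omega(x))\big).
\]

\begin{lemma}\label{lem:encode}(Clean vectors have small rank)
If $\omega$ is onto, then $\iota_\omega$ maps probability distributions to probability distributions. If $\hat y(\theta)=0$, then $\iota_\omega y$ is a linear combination of the functions $z(\omega(x))_J$ with $|J|\le\delta m$. Each of these functions has rank at most $8^{|J|}$ across every subset of $S$.
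\end{lemma}

\subsection{Decoding}
The converse is that anything of moderate rank can be decoded to a clean vector. It matters that the decoded vector is \emph{exactly} clean, because Proposition \ref{prop:chain}(c) fails for approximately clean tensors.

\begin{lemma}\label{lem:decode}(Small rank decodes to clean vectors)
Suppose that $w\ge32\log|G|$ and that $w$ exceeds a large absolute constant. Let $S=U\sqcup V$, and suppose that the linear part of $\omega$ has rank at least $3m-w/4$ on each of $\F^U$ and $\F^V$. Let $X\subset\ell_1(\F^U)$ and $Y\subset\ell_1(\F^V)$ be subspaces of dimension at most $2^{m/16}$. Then there is a linear map $\rho\colon\ell_1(\F^S)\to\ell_1(G)$ such that
\[
\|\rho\|\le1+2^{-w/16},\qquad\|\rho\iota_\omega-I\|\le2^{-w/16},\qquad\widehat{\rho y}(\theta)=0\quad\text{for all }y\in X\otimes Y .
\]
\end{lemma}

Two combinatorial lemmas allow us to apply this to a network on an arbitrary tree. They are proved in Appendix \ref{app:comb}.

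\begin{lemma}\label{lem:matrix}
If $m\ge w\ge80$ and $m^2\le n\le2^{w/8}$, then there is a matrix $H\in\F^{3m\times n}$ of rank $3m$ in which every $m^2$ columns have rank at least $3m-w/4$.
\end{lemma}

\begin{lemma}\label{lem:isolate}
Let $q$ be a tree tensor network of size at most $R$. Let $S_1,\dots,S_a$ be disjoint sets of variables, each of size at least $2a^3b$. Then there are subsets $U_i\subset S_i$ of size $b$ with the following property. After the variables outside $\bigcup_iU_i$ are fixed to arbitrary values, the resulting tensor has rank at most $R^2$ across each $U_i$.
\end{lemma}

\subsection{Proof of results}

\begin{proof}(of Lemma \ref{lem:encode})
If $\omega$ is onto, then $z(\omega(x))$ is uniform for uniform $x$, which gives the first statement. Next,
\[
(1+\gamma)\sum_gy(g)Q_g=\hat y(0)M+\sum_\xi\hat y(\xi)P_\xi,
\]
and $P_\theta$ is the only polynomial on the right of degree more than $\delta m$. Finally, $z(\omega(x))_J$ depends on the variables in a given subset only through their contributions to $3|J|$ linear forms. So its unfolding has at most $8^{|J|}$ distinct rows.
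\end{proof}

\begin{proof}(of Lemma \ref{lem:decode})
We regard $\pi$, $\Par$ and the other functions of $z$ as functions of $x\in\F^S$ through $z(\omega(x))$. Write $\E'$ for the mean over uniform $x$. Put $D:=2^{m/16}$ and $\tau:=2^{-m/8}$, and recall that $m\ge w$.

First, we show that $\pi$ is nearly uniform under $\E'$. The point $\omega(x)$ is uniform on an affine subspace of codimension at most $w/4$. Its density is at most $2^{w/4}$, and is a signed sum of at most $2^{w/4}$ characters. The function $z_J$ on $\F^{3m}$ has correlation at most $2^{-|J|}$ with each character, so $|\E'z_J|\le2^{w/4-|J|}$.

For $\xi\ne0$, the function $\chi_\xi\circ\pi$ is within $M_{\xi+\theta}$ of $\Par\cdot P_{\xi+\theta}$. The latter has at most $\sum_{i\le m/10}\binom mi\le2^{m/2}$ monomials. Each has degree at least $0.9m$ and a coefficient of absolute value at most $\E|P_{\xi+\theta}|\le2$. Therefore
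\[
|\E'\chi_\xi\circ\pi|\le3\cdot2^{-3w/4}+2\cdot2^{w/4-0.4m}\le5\cdot2^{-w/8},
\]
and for every $g\in G$,
\begin{equation}\label{eq:unif}
\big||G|\,\E'\one[\pi=g]-1\big|\le5|G|2^{-w/8}.
\end{equation}

Next, we remove the points on which $X$ or $Y$ can concentrate. Let $(a_i)$ and $(b_j)$ be Auerbach bases of $X$ and $Y$. Define
\[
\Omega_U:=\Big\{x_U:\sum_i|a_i(x_U)|\le\frac D{\tau2^{|U|}}\Big\},\qquad\Omega_V:=\Big\{x_V:\sum_j|b_j(x_V)|\le\frac D{\tau2^{|V|}}\Big\}.
\]
By Markov's inequality, $\Omega:=\Omega_U\times\Omega_V$ has uniform measure at least $1-2\tau$. Also $\|a_i\one_{\Omega_U}\|_2^2\le D/(\tau2^{|U|})$, and similarly for $b_j$.

Consider the functional $\varphi(y):=\sum_{x\in\Omega}\Par(x)y(x)$. Up to signs of rows and columns, the matrix $\Par(x_U;x_V)$ equals $(-1)^{B(x_U,x_V)}$, where $B$ is the pull-back of the polar form of $u\cdot v$. That form has rank $2m$, so $B$ has rank at least $2m-w/2\ge m$. Hence the matrix has spectral norm at most $2^{(|U|+|V|-m)/2}$, and
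\[
|\varphi(a_i\otimes b_j)|\le2^{-m/2}D/\tau .
\]
Every $y\in X\otimes Y$ has coefficients of absolute value at most $\|y\|$ in the basis $a_i\otimes b_j$. So the norm of $\varphi$ on $X\otimes Y$ is at most $2^{-m/2}D^3/\tau\le\tau$. By the Hahn--Banach theorem, there is a functional $\tilde\varphi$ on $\ell_1(\F^S)$ of norm at most $\tau$ that agrees with $\varphi$ on $X\otimes Y$.

Finally, define
\[
(\rho y)(g):=\sum_{x\in\Omega:\ \pi(x)=g}y(x)-\tilde\varphi(y)\frac{\chi_\theta(g)}{|G|}.
\]
Then $\|\rho\|\le1+\tau$. Since $\chi_\theta\circ\pi=\Par$, one has $\widehat{\rho y}(\theta)=\varphi(y)-\tilde\varphi(y)$, which vanishes on $X\otimes Y$.

By \eqref{eq:Q}, the vector $\iota_\omega e_g$ is within $\gamma|G|+2\cdot2^{w/4}\gamma$ of $y_g:=2^{-|S|}|G|\one[\pi=g]$. By \eqref{eq:unif} and $\|y_g\|\le|G|$, one has $\|\rho y_g-e_g\|\le5|G|2^{-w/8}+3\tau|G|$. Since $|G|\le2^{w/32}$, these bounds give $\|\rho\iota_\omega e_g-e_g\|=O(2^{-3w/32})$. This is at most $2^{-w/16}$ for large $w$.
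\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

We now prove Theorem \ref{thm:main}. Throughout, $d$ is large in terms of $K$ and $\Delta$.

\subsection{Construction of the distribution}
Choose $\delta\in(0,1/10]$ with $\delta\log(8e/\delta)\le1/(66K^2)$, and take $m_0,C$ from Proposition \ref{prop:pi}. Put $w:=\lceil32K\log d/m_0\rceil$ and $m:=m_0w$. Then $32K\log d\le m\le33K\log d$, and so
\begin{equation}\label{eq:params}
d^{2K}\le2^{m/16},\qquad\sum_{i\le\delta m}\binom mi8^i\le(8e/\delta)^{\delta m}\le d^{1/(2K)} .
\end{equation}
Put $L:=\lfloor c_1\log d\rfloor$ and $\ell:=2^L$, where $c_1=c_1(K)>0$ is so small that
\[
w\ge14L\max(C,32),\qquad\ell^{52}\le d^{1/(2K)} .
\]
Take $N,G_k,\theta_k,F,F^k$ from Proposition \ref{prop:chain}, and put $n:=32N^3m^2\le\ell^{43}$. Since $w\ge448L$ and $\ell\le d^{1/104}$, one has
\begin{equation}\label{eq:params2}
n\le2^{w/8},\qquad N2^{-w/16}\le1/\ell,\qquad(\Delta+1)nN\le d .
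\end{equation}
Because $\log|G_k|\le14L$, Section \ref{sec:encode} applies to each pair $(G_k,\theta_k)$. Denote the resulting densities by $Q^k_g$ and the encoders by $\iota^k_\omega$. Take $H$ from Lemma \ref{lem:matrix}.

Root $T$, and repeatedly cut off a lowest subtree with at least $n$ nodes. If any nodes are left at the end, add them to an adjacent part. This partitions $T$ into connected parts, each with between $n$ and $(\Delta+1)n$ nodes. By \eqref{eq:params2} there are at least $N$ parts. Choose $N$ of them, and number them in the depth-first order of their top nodes. Let $S_k$ be a set of $n$ nodes in the $k$-th part. Define
\begin{equation}\label{eq:p}
p(x):=2^{-d}\sum_{g_1,\dots,g_N}F(g_1,\dots,g_N)\prod_{k=1}^NQ^k_{g_k}\big(z(Hx_{S_k})\big).
\end{equation}
Thus $p$ is $(\bigotimes_k\iota^k_H)F$ with independent uniform bits at the other nodes. It is a probability distribution by Lemma \ref{lem:encode}.

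\subsection{Every edge has approximately low rank}
Fix an edge $e$, and consider the subtree below it. The chosen parts whose top nodes lie in this subtree are contained in it, and their indices form an interval $\mathcal I\subset[N]$. Any other part that meets the subtree contains both ends of $e$, so there is at most one such part.

If no chosen part contains both ends of $e$, then $\rank_e(p)\le\ell^{52}$ by Proposition \ref{prop:chain}(b), and we take $p^e=p$.

Otherwise, let $k\notin\mathcal I$ be the index of that part. Define $p^e$ by \eqref{eq:p} with $F^k$ in place of $F$. The encoders have norm one, so $\|p-p^e\|\le\ell^{-L}=2^{-L^2}$. Write $F^k=\sum_\alpha X_\alpha\otimes Y_\alpha$ with at most $\ell^{52}$ terms, where the $X_\alpha$ are linearly independent tensors in the variables indexed by $\mathcal I$. Since $F^k$ is clean at $k$, so is each $Y_\alpha$.

By Lemma \ref{lem:encode}, the encoding of $Y_\alpha$ has the form $\sum_{|J|\le\delta m}z(Hx_{S_k})_J\,Y_{\alpha,J}$, where $Y_{\alpha,J}$ depends only on nodes outside the subtree. The same lemma and \eqref{eq:params} give
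\[
\rank_e(p^e)\le\ell^{52}\sum_{i\le\delta m}\binom mi8^i\le d^{1/K}.
\]
For $p$ itself, the nodes of $S_k$ below $e$ enter only through their contribution to $Hx_{S_k}\in\F^{3m}$. Hence $\rank_e(p)\le\ell^{52}8^m\le d^{100K}$.

\subsection{No small network is close}
Let $q$ be a tree tensor network of size at most $d^K$. Split each $S_k$ into two halves, and apply Lemma \ref{lem:isolate} to the halves with $a=2N$ and $b=m^2$. This gives disjoint sets $U_k,V_k\subset S_k$ of size $m^2$. Let $\mathcal V$ be the union of all these sets.

For an assignment $x'$ of the variables outside $\mathcal V$, put
\[
p_{x'}:=2^{d-|\mathcal V|}p(\cdot,x'),\qquad q_{x'}:=2^{d-|\mathcal V|}q(\cdot,x').
\]
Then $\|p-q\|$ is the average of $\|p_{x'}-q_{x'}\|$ over $x'$. It suffices to bound the latter from below for each fixed $x'$.

Let $\omega_k$ be the affine map on $\F^{U_k\sqcup V_k}$ obtained from $H$ by fixing the other variables of $S_k$ according to $x'$. By \eqref{eq:p}, $p_{x'}=(\bigotimes_k\iota^k_{\omega_k})F$. Let $X_k$ and $Y_k$ be the column spaces of the unfoldings of $q_{x'}$ across $U_k$ and $V_k$. Then
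\[
q_{x'}\in\bigotimes_k(X_k\otimes Y_k),\qquad\dim X_k,\ \dim Y_k\le d^{2K}\le2^{m/16}.
\]
By the choice of $H$, Lemma \ref{lem:decode} applies to $\omega_k,X_k,Y_k$ and gives a decoder $\rho_k$. The tensor $F':=(\bigotimes_k\rho_k)q_{x'}$ is then clean at every $k$.

By \eqref{eq:params2}, $(1+2^{-w/16})^N\le1+2/\ell$. Proposition \ref{prop:chain}(c) now gives
\begin{align*}
1-\frac1\ell\le\|F-F'\|&\le\Big\|F-\Big(\bigotimes_k\rho_k\iota^k_{\omega_k}\Big)F\Big\|+\Big\|\bigotimes_k\rho_k\Big\|\,\|p_{x'}-q_{x'}\|\\
&\le\frac2\ell+\Big(1+\frac2\ell\Big)\|p_{x'}-q_{x'}\|.
\end{align*}
Hence $\|p-q\|\ge1-5/\ell$. With $c:=c_1^2/2$, one has $5/\ell\le d^{-c}$ and $2^{-L^2}\le d^{-c\log d}$. This proves Theorem \ref{thm:main}.\qed

\section{Conclusion}\label{sec:conclusion}
In total variation, a distribution can be extremely close to low rank on every edge of a tree and still be far from every small tree tensor network. The worst-case loss is $r^{\Theta(\log d)}$, and neither a polynomially larger bond dimension nor a different tree removes it. A guarantee with polynomial loss for TTNS-Sketch, or for any other estimator in this format, must therefore assume more than approximate low rank of the unfoldings. The theorem does not apply to models that pass messages nonlinearly, such as the one of Liu and Moitra \cite{LM}.

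Several questions remain. Our constant $c$ decays very quickly with $K$, and we have not tried to determine the true growth of the size $d^{\omega(1)}$ in Corollary \ref{cor:area}. Our local approximations are probability distributions of low rank, but we do not show that they have low nonnegative rank or low purification rank. So the result concerns the gluing step of \cite{GMSC}, and it leaves open what follows from their stronger hypothesis on the entanglement of purification. Our argument also does not cover the maximum norm.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

\begin{proof}(of Theorem \ref{thm:upper})
By the exact criterion \cite[Theorem 7]{THKY}, it suffices to find $q$ within the stated distance such that $\rank_e(q)\le r$ for all $e$. We use induction on $h=h(T)$. The case $h=0$ is trivial. Put $\varepsilon:=\varepsilon_r(p)$ and $\Lambda:=(3r)^{2(h-1)}$. Let $e$ be an edge that attains the minimum in the definition of $h(T)$. View $p$ as a matrix whose rows and columns are indexed by the variables of $T_1$ and $T_2$.

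Let $p'$ be a matrix of rank at most $r$ with $\|p-p'\|\le\varepsilon$. Let $(a_i,\lambda_i)$ be an Auerbach basis of its row space. The map $\lambda:=(\lambda_i)_i$ and the projection $\Pi:=\sum_ia_i\langle\lambda_i,\cdot\rangle$ have norm at most $r$. In particular, $\|p-(I\otimes\Pi)p\|\le(r+1)\varepsilon$.

Regard $p_1:=(I\otimes\lambda)p$ as a tensor on $T_1$, by merging the index $i$ into the variable at the endpoint of $e$. For each edge of $T_1$, the map $\lambda$ acts on one side only, so $\varepsilon_r(p_1)\le r\varepsilon$. By induction, there is a tensor $q_1$ with ranks at most $r$ on $T_1$ and $\|p_1-q_1\|\le\Lambda r\varepsilon$. Then $q':=\sum_iq_1(\cdot,i)\otimes a_i$ satisfies
\[
\|p-q'\|\le(r+1)\varepsilon+\Lambda r\varepsilon\le(2r+1)\Lambda\varepsilon .
\]
The columns of $q'$ lie in $E_1:=\mathrm{span}_i\,q_1(\cdot,i)$, which has dimension at most $r$. Any matrix with columns in $E_1$ arises from $q_1$ by a linear map on the index $i$, so it has rank at most $r$ along every edge of $T_1$.

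In the same way, one finds $q''$ with the same error bound, whose rows lie in a space $E_2$ with the corresponding properties for $T_2$. Let $\Pi_2$ be a projection onto $E_2$ of norm at most $r$, and put $q:=(I\otimes\Pi_2)q'$. Then $q\in E_1\otimes E_2$, so $q$ has rank at most $r$ along every edge of $T$. Finally,
\[
\|p-q\|\le\|p-q''\|+\|(I\otimes\Pi_2)(q''-q')\|\le(2r+1)^2\Lambda\varepsilon\le(3r)^{2h}\varepsilon.\qedhere
\]
\end{proof}

\section{Proof of Lemmas \ref{lem:matrix} and \ref{lem:isolate}}\label{app:comb}

\begin{proof}(of Lemma \ref{lem:matrix})
Choose $H$ uniformly at random. It fails to have rank $3m$ with probability at most $2^{3m-n}\le1/4$. The space $\F^{3m}$ has at most $2^{9m^2}$ subspaces. So the probability that some $m^2$ columns lie in a subspace of codimension more than $w/4$ is at most
\[
2^{9m^2}n^{m^2}2^{-wm^2/4}\le2^{(9-w/8)m^2}\le1/2.\qedhere
\]
\end{proof}

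\begin{proof}(of Lemma \ref{lem:isolate})
Every unfolding of a core has rank at most $R$. By splitting the cores, we may therefore assume that the tree is rooted, that each node has at most two children and carries at most one variable, and that all bond dimensions are at most $R$. Give color $i$ to the variables in $S_i$.

We cut off connected \emph{clusters} one at a time, each assigned to a color. Call a color \emph{active} while it has fewer than $a^2$ clusters. At each step, take a lowest node whose remaining subtree contains at least $b$ variables of some active color. Remove this subtree, and assign it to that color.

By minimality, a removed cluster contains fewer than $2b$ variables of each active color. As long as some color is active, fewer than $a^3$ clusters have been removed, so at least $2b$ variables of that color remain. Thus the process continues until every color has $a^2$ clusters.

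Contract each cluster to a single node, and choose one cluster of each color independently and uniformly. Fix a color $i$, and condition on the other choices. The smallest subtree that contains those choices has fewer than $a$ nodes of degree at least three. The cluster of color $i$ is one of these nodes with probability less than $1/a$. Hence there is a choice for which this happens for no color.

Let $U_i$ consist of $b$ variables of color $i$ in the chosen cluster of that color. The other chosen clusters lie in at most two components of the complement of this cluster. So deleting at most two edges separates $U_i$ from all the other sets $U_j$. Once the variables outside $\bigcup_jU_j$ are fixed, the unfolding across $U_i$ factors through these two bonds, and its rank is at most $R^2$.
\end{proof}

\end{document}
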